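# BOLTZMANN MACHINES AT CONSTANT TEMPERATURE : THE LOGARITHMIC COST OF REVERSIBLE CLASSIFICATION

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Hinton, Sejnowski and Ackley [H.S.A.] gave their networks hidden units in order to escape the limitations of perceptrons [M.P.]. Azencott [A] then proposed to use these machines as classifiers with *high-order interactions*, *synchronous updating* and a *constant temperature*. He derived their learning rules. He did not determine what they can classify at a given temperature, and he postponed the question of their speed of stabilization.

Work on expressive power, from the universality theorem of [Y] to the conditional separations of [R.C.], mostly concerns the number and arrangement of hidden units. But a machine depends only on the ratios weight/temperature, so a constant temperature means something only when the energies involved are limited. We ask here what such a limit forbids when *the hidden units are unlimited*.

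Flip one of the $n$ input bits, let the machine stabilize, and flip the bit back. Call $W$ the mean work spent, in units of the temperature. Our main result concerns sequential machines whose cliques contain at most $k=o(n)$ data units. *For almost every Boolean classifier, the least work compatible with a mean error $\varepsilon\in(0,1/2)$ is*

$$W=(1-2\varepsilon+o(1))\,\log (n/k).$$

The lower bound allows arbitrary weights and arbitrary interactions among hidden units. It extends to machines which read any prescribed set of $2^{o(n)}$ features of the input, with $k$ replaced by the logarithm of their number.

It follows that, if the total weight attached to each data unit stays bounded and $k=o(n)$, these machines do asymptotically no better than chance on almost every classifier. We also show that they cannot then compute parity reliably on all inputs. If degrees are bounded too, their stabilization time is at least proportional to the sensitivity of the classifier. These three conclusions hold as well for synchronous machines with pairwise interactions.

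*Synchronous machines with triple interactions escape all three.* With binary neurons, bounded degree and bounded weights, they compute any Boolean function, with small error, in a time proportional to its circuit depth. This time is optimal. The combination of synchrony and high order proposed in [A] is thus strictly more powerful than either ingredient alone.

The closest earlier lower bounds are those of order $n\log n$ for noisy circuits and noisy decision trees [D.O.], [G.G.], [E.P.]. They rest on independent noisy readings of the inputs, and they do not carry over to Gibbs distributions: they apply to the majority function, which a single neuron computes with bounded weights. The idea that a network at equilibrium cannot average its measurements over time appears, for biochemical sensors, in [G.W.]. Our synchronous construction uses the multiplexing of [N], [P]. A related simulation of directed dynamics, by a periodically driven energy, is given in [S.L.K.]. Other borrowed tools are credited where they are used.

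## 2. MACHINES, COUPLINGS AND SWITCHING WORK

A machine is a finite set of neurons, each with finitely many states, together with a temperature $T>0$ and an energy

$$U=\sum_C w_C\,J_C. \tag{2.1}$$

The potential $J_C$ depends only on the neurons of the clique $C$. Two neurons are *neighbours* if some clique contains both.

There are $n$ binary *data units*, clamped on an input $d\in Q=\{-1,1\}^n$. We write $d^i$ for $d$ with bit $i$ flipped, and call $d$ and $d^i$ *adjacent*. The other neurons are *free*, and their configuration is denoted by $h$. One of them carries the *response* $r(h)=\pm1$. Put

$$G^d(h)=\frac1{Z^d}\,\exp\Big[-\frac{U(d,h)}T\Big]. \tag{2.2}$$

To update a free neuron is to draw its state from its conditional law under $G^d$, given all the others. A *sequential* machine updates one neuron at a time, and its equilibrium is $G^d$. A *synchronous* machine updates all free neurons simultaneously and independently.

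Given $F:Q\to\{-1,1\}$, the *error at $d$* is the equilibrium probability that $r\ne F(d)$. The *mean error* is its average over $Q$. A property holds for *almost every* $F$ if the fraction of maps violating it tends to zero as $n\to\infty$.

The *order* of a machine is the largest number of data units in one clique. The number of free neurons in a clique is not restricted. The *coupling* is

$$E=\max_{1\le i\le n}\ \frac1T\sum_{C\ni i}|w_C|\,(\max J_C-\min J_C). \tag{2.3}$$

The *switching work* of a sequential machine is

$$W=\frac1{n2^n}\sum_{d,i}\ \frac1T\sum_h\big[G^d(h)-G^{d^i}(h)\big]\big[U(d^i,h)-U(d,h)\big]. \tag{2.4}$$

Writing $\mathrm{KL}$ for relative entropy, we get from (2.2) and (2.3)

$$W=\frac2{n2^n}\sum_{d,i}\mathrm{KL}\big(G^d\,\|\,G^{d^i}\big),\qquad 0\le W\le 2E. \tag{2.5}$$

### 2.6. Synchronous machines with pairwise interactions

Suppose that each clique contains at most two free neurons. Up to a function of $d$,

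$$U(d,x)=\sum_s a_s(d,x_s)+\sum_{s<t}b_{st}(d,x_s,x_t).$$

Define the *double* of the machine, on two copies $x,y$ of the free neurons, by the energy

$$\sum_s\big[a_s(d,x_s)+a_s(d,y_s)\big]+\sum_{s<t}\big[b_{st}(d,x_s,y_t)+b_{st}(d,y_s,x_t)\big].$$

Under its Gibbs law, the conditional law of either copy given the other is one synchronous step of the original machine. A sequential sweep through $y$ and then $x$ therefore performs two synchronous steps, and the Gibbs marginal of $x$ is the synchronous equilibrium.

This classical device preserves the order, and at most doubles the coupling and the degree. Our lower bounds are stated for sequential machines, and apply to pairwise synchronous machines through their doubles. We call both kinds *reversible*. Synchronous dynamics satisfies detailed balance only in the pairwise case [A.F.P.P.P.].

## 3. THE SWITCHING WORK OF A TYPICAL CLASSIFIER

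Let $V$ be a linear space of real functions on $Q$ containing the constants. A machine *reads its input through $V$* if $U(\cdot,h)\in V$ for every $h$.

**3.1. THEOREM.—** *Let $1\le\kappa=o(n)$. For each $n$, fix a family of $\exp(o(2^n))$ such spaces, each of dimension at most $2^{\kappa-1}$. There is a sequence $\eta_n\to0$ such that almost every $F$ has the following property. Every sequential machine which reads its input through a space of the family, and has mean error $\varepsilon$, satisfies*

$$W\ \ge\ (1-2\varepsilon-\eta_n)\,\log(n/\kappa).$$

For instance, the family may consist of the spans of the constants and gate outputs of all Boolean circuits with fewer than $2^{\kappa-1}$ gates. The preprocessing of the input may then depend on $F$.

**3.2. THEOREM.—** *Fix $\varepsilon\in(0,1/2)$ and let $1\le k=o(n)$. For almost every $F$, the infimum of $W$ over sequential machines of order at most $k$ and mean error at most $\varepsilon$ is*

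$$(1-2\varepsilon+o(1))\,\log(n/k).$$

*The upper bound holds for every $F$, with binary neurons and cliques of cardinal at most $k+1$.*

Theorem 3.1 is proved in §4.

*Proof of 3.2.—* A machine of order at most $k$ reads its input through the polynomials of degree at most $k$. Their dimension is at most $(en/k)^k$. Taking $\kappa=1+k\log_2(en/k)$, we have $\kappa=o(n)$ and $\log(n/\kappa)\sim\log(n/k)$. This gives the lower bound.

For the upper bound, we may assume that $F=-1$ on at most half of $Q$. Fix $0<\theta<\varepsilon/3$. For large $n$, choose $S\subset F^{-1}(-1)$ of density at most $\frac12-\varepsilon+3\theta$, such that the rest of $F^{-1}(-1)$ has density at most $\varepsilon-2\theta$. Put

$$m=\lfloor k/2\rfloor,\qquad \delta=\frac{\theta^2(m+1)}{30\,n}.$$

For $z\in Q$, expand the indicator of $Q\setminus S$ in $0/1$ coordinates centred at $z$, and let $I_z$ be the sum of the terms of degree at most $m$. Then $I_z$ equals this indicator on the Hamming ball of radius $m$ about $z$. A coefficient of degree $j$ has modulus at most $2^j$, so $|I_z(d)|\le3^t$, where $t=\mathrm{dist}(d,z)$.

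Take one state $*$ with response $+1$, and one state for each $z\in Q$ with response $-1$. Define their energies by

$$e^{-U(d,*)/T}=\theta,\qquad e^{-U(d,z)/T}=\delta^t(1-\delta)^{n-t}\;\theta^{\,2I_z(d)^2}. \tag{3.3}$$

These energies have degree at most $k$ in $d$.

A binomial variable with parameters $(n,\delta)$ exceeds $m$ with probability at most $\theta^2$. The total weight of the states $z$ is therefore at least $1-\theta^2$ when $d\in S$, and at most $2\theta^2$ otherwise. Hence $G^d(*)\le\theta$ on $S$, and $G^d(*)\ge1-2\theta$ off $S$. The mean error is at most $\varepsilon$.

Flipping a bit does not change the energy of $*$. It changes $U(d,z)/T$ by at most

$$\log(1/\delta)+2\log(1/\theta)\,\big|I_z(d^i)^2-I_z(d)^2\big|.$$

The last modulus vanishes if $m=0$. If $m\ge1$, it is at most $1$ for $t<m$, and at most $9^{t+1}$ always. Since $Z^d\ge\theta$, its mean under $G^d$ is at most

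$$1+\frac9\theta\sum_{t\ge m}\frac{(9n\delta)^t}{t!}\ \le\ 1+\frac9\theta\sum_{t\ge1}(2\theta^2)^t\ \le\ 7.$$

By (2.4),

$$W\le 2\big(\tfrac12-\varepsilon+5\theta\big)\log(1/\delta)+28\log(1/\theta).$$

Here $\log(1/\delta)=\log(n/k)+O_\theta(1)$, and $\theta$ is arbitrarily small.

Finally, represent each of these states $h$ by a neuron $y_h\in\{0,1\}$, and add a response neuron $x=\pm1$. Use the energy

$$\sum_h y_h\,U(d,h)+\Lambda\Big(\sum_hy_h-1\Big)^2+\Lambda\Big(x-\sum_hy_h\,r(h)\Big)^2.$$

Its cliques have cardinal at most $k+1$. As $\Lambda\to\infty$, its error and work tend to those of (3.3). Starting from a slightly smaller $\varepsilon$ completes the proof. ∎

## 4. PROOF OF THE LOWER BOUND

We first turn the Gibbs distributions into random rankings of the states. Small work will mean that the first state at an input is often well ranked at adjacent inputs. We then show that the responses at such inputs can be described with $o(2^n)$ bits, however many states there are.

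The first lemma is a finite form of the Poisson matching lemma [L.A.].

**4.1. LEMMA.—** *Let $\pi,\pi'$ be positive probabilities on a finite set, and let the $\xi_h$ be independent exponential variables of mean $1$. Let $h^*$ minimize $\xi_h/\pi(h)$. Let $N$ be the rank of $h^*$ when the states are sorted by increasing $\xi_h/\pi'(h)$. Then $h^*$ has law $\pi$, and*

$$\mathbf E\log N\le \mathrm{KL}(\pi\|\pi')+\log2.$$

*Proof.—* The minimum $s=\xi_{h^*}/\pi(h^*)$ is exponential of mean $1$ and independent of $h^*$, which has law $\pi$. Given $h^*=h$ and $s$, each other $\xi_{h'}$ equals $s\pi(h')$ plus an exponential variable. So $h'$ precedes $h$ in the second ranking with probability at most $s\,\pi'(h')\,\pi(h)/\pi'(h)$. Hence

$$\mathbf E[N\mid h^*=h]\le1+\pi(h)/\pi'(h).$$

Two applications of Jensen's inequality give

$$\mathbf E\log N\le \mathrm{KL}(\pi\|\pi')+\sum_h\pi(h)\log\Big(1+\frac{\pi'(h)}{\pi(h)}\Big)\le \mathrm{KL}(\pi\|\pi')+\log 2.\qquad∎$$

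**4.2. LEMMA.—** *Let $A,B\subset Q$ with $|B|\le2^{\kappa-1}$. If every point of $B$ is adjacent to at least $\beta n$ points of $A$, where $\beta>0$, then $|B|\le\kappa|A|/(\beta^2n)$.*

*Proof.—* Assume $B$ nonempty. A set of $b$ vertices of a cube spans at most $\frac12b\log_2b$ edges [H]. For fixed $i$, the double flips $\{i,j\}$, $j\ne i$, make $Q$ a disjoint union of two cubes.

Let $\deg(a)$ be the number of points of $B$ adjacent to $a$. Counting paths of length two from $B$ to $B$ according to their first flip gives

$$\sum_a\deg(a)^2\le n|B|\,(1+\log_2|B|)\le n\kappa|B|.$$

By Cauchy–Schwarz, $(\beta n|B|)^2\le|A|\,n\kappa|B|$. ∎

### 4.3. Ranked systems

Set

$$\rho=\frac n\kappa,\qquad\alpha=\frac1{\log\rho},\qquad R=\Big\lfloor\frac{\alpha^4\,n}{\kappa+\log^2n}\Big\rfloor. \tag{4.4}$$

Then $\alpha\to0$. Considering separately $\kappa\ge\log^2n$ and $\kappa<\log^2n$, one sees that $\log R\sim\log\rho$.

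A *ranked system* over $V$ is a finite family of states $h$, each with a function $P_h\in V$ and a sign $r(h)$, such that the values $P_h(a)$ are distinct at each $a\in Q$.

The *list* $L(a)$ consists of the $R$ states with the smallest values at $a$. If there are too few states, we add some with large constant values. The state with the smallest value is the *winner* $h(a)$.

Let $p_h(d)$ be the fraction of the points adjacent to $d$ whose list contains $h$. Thus $\sum_hp_h(d)=R$. Call $d$ *stable* if $p_{h(d)}(d)\ge\alpha$.

**4.5. PROPOSITION.—** *Let $\dim V\le2^{\kappa-1}$ and let $n$ be large. There is a set $\mathcal G_V$ of maps $Q\to\{-1,1\}$, with $\log|\mathcal G_V|=O(\alpha2^n)$ uniformly in $V$, having the following property. For every ranked system over $V$, some $g\in\mathcal G_V$ satisfies $g(d)=r(h(d))$ at all stable points but at most $3\cdot2^n/n^2$.*

*Proof.—* We record the lists only on a sparse random sample, as in the container method [S]. We then count comparisons between linear forms, as in [C].

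*Step 1: anchors.* Put $c=48\alpha^{-1}\log n$. Declare each point of $Q$ an *anchor*, independently, with probability $c/n$. A pair $(d,h)$ is *selected* if at least $\alpha c/2$ anchors adjacent to $d$ have $h$ in their list. It is *erroneous* in either of two cases:

- $p_h(d)\ge\alpha$ and the pair is not selected;
- $p_h(d)<\alpha/4$ and the pair is selected.

The number of anchors in question is binomial with mean $c\,p_h(d)$. By Chernoff's bounds, a pair is erroneous with probability at most $e^{-\alpha c/12}=n^{-4}$. For each $d$, at most $nR\le n^2$ states have $p_h(d)>0$. By Markov's inequality, we can fix a set of at most $M=3c\,2^n/n$ anchors with at most $3\cdot2^n/n^2$ erroneous pairs.

*Step 2: the skeleton.* A *slot* is a pair $(a,j)$, where $a$ is an anchor and $j\le R$. It holds the $j$-th state of $L(a)$. Join two slots if they hold the same state and their anchors are at distance at most $4$. Call the connected components *classes*.

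The *skeleton* consists of the anchors, the partition of the slots into classes, and the sign of the state of each class. It does not record the names of the states.

There are at most $(e2^n/M)^M\le n^M$ sets of anchors. Choose a rooted spanning tree in each class. Each slot then specifies its parent or, if it is a root, a sign. It has at most $(n+1)^4R+2\le n^6$ choices. The number of skeletons is therefore at most

$$n^{7MR}=\exp\big(O(\alpha^32^n)\big). \tag{4.6}$$

For a class $\gamma$, let $Y_\gamma$ be the set of points adjacent to at least $\alpha c/2$ anchors of $\gamma$. This set is determined by the skeleton. Anchors adjacent to the same point are at distance $2$. Hence the selected pairs $(d,h)$ correspond bijectively to the pairs $(d,\gamma)$ with $d\in Y_\gamma$, the state of $\gamma$ being $h$.

*Step 3: the dimension.* For a class $\gamma$ of state $h$, put

$$Y'_\gamma=\{d\in Y_\gamma:\ p_h(d)\ge\alpha/4\},$$

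$$A_\gamma=\{a\in Q:\ h\in L(a)\text{ and }a\text{ is adjacent to a point of }Y'_\gamma\}.$$

Two classes of the same state have disjoint sets $A_\gamma$, since a common point would put two of their anchors within distance $4$. Thus $\sum_\gamma|A_\gamma|\le R\,2^n$.

Apply Lemma 4.2 to $A_\gamma$ and to any subset of $Y'_\gamma$ of cardinal $\dim(V|_{Y'_\gamma})$. It gives

$$\dim(V|_{Y'_\gamma})\le\frac{16\,\kappa\,|A_\gamma|}{\alpha^2n}.$$

Each point of $Y_\gamma\setminus Y'_\gamma$ corresponds to an erroneous pair and adds at most one dimension. Therefore

$$\sum_\gamma\dim(V|_{Y_\gamma})\le\Big(\frac{16\kappa R}{\alpha^2n}+\frac3{n^2}\Big)2^n\le17\alpha^2\,2^n. \tag{4.7}$$

Let $\mu(d)$ be the number of classes with $d\in Y_\gamma$. Then $\mu(d)\le4R/\alpha+f(d)$, where $f(d)\le n^2$ counts the erroneous pairs at $d$. Hence

$$\sum_d\mu(d)^2\le\big(32R^2/\alpha^2+6\big)2^n\le\rho^2\,2^n. \tag{4.8}$$

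*Step 4: counting.* For a class $\gamma$ of state $h$, let $P_\gamma$ be the restriction of $P_h$ to $Y_\gamma$. Define $g(d)$ as the sign of the class minimizing $P_\gamma(d)$ among those with $d\in Y_\gamma$. If there is none, put $g(d)=1$. When $d$ is stable and $(d,h(d))$ is not erroneous, the winner takes part in this comparison, so $g(d)=r(h(d))$.

Given the skeleton, $g$ is determined by the signs of the nonzero numbers $P_\gamma(d)-P_{\gamma'}(d)$, for $\gamma\ne\gamma'$ and $d\in Y_\gamma\cap Y_{\gamma'}$. These are values of linear forms on $\bigoplus_\gamma V|_{Y_\gamma}$, and the forms depend only on the skeleton.

At most $N$ linear forms in dimension at most $D\le N$ have at most $(eN/D)^D$ strict sign patterns [C]. By (4.7) and (4.8), each skeleton which occurs yields at most

$$\Big(\frac{e\rho^2}{17\alpha^2}\Big)^{17\alpha^22^n}=\exp\big(O(\alpha2^n)\big)$$

maps $g$. Together with (4.6), this proves the proposition. ∎

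*Proof of Theorem 3.1.—* The union of the sets $\mathcal G_V$ over the family has $\exp(o(2^n))$ elements. By Hoeffding's inequality, there is $\eta'_n\to0$ such that almost every $F$ satisfies

$$2^{-n}\sum_dF(d)g(d)\le\eta'_n\qquad\text{for all these }g. \tag{4.9}$$

Fix such an $F$ and a machine. With independent exponential variables $\xi_h$, put

$$P_h(d)=U(d,h)/T+\log\xi_h.$$

Almost surely this is a ranked system, and at $d$ it sorts the states by $\xi_h/G^d(h)$. Let $u$ be the expected fraction of unstable points. The winner at $d$ has law $G^d$, so Proposition 4.5 and (4.9) give

$$1-2\varepsilon=\mathbf E\ 2^{-n}\sum_dF(d)\,r(h(d))\ \le\ \eta'_n+2u+6/n^2. \tag{4.10}$$

The winner at an unstable point has rank greater than $R$ at a fraction at least $1-\alpha$ of the adjacent points. Lemma 4.1 and (2.5) give

$$W/2+\log2\ \ge\ u\,(1-\alpha)\log R. \tag{4.11}$$

Since $(1-\alpha)\log R\sim\log\rho\to\infty$, the theorem follows. ∎

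## 5. CLASSIFIERS WITH SMALL CIRCUITS

The obstruction is already present for functions having circuits of polynomial size and logarithmic depth.

**5.1. THEOREM.—** *Fix integers $m>k\ge1$, and let $n\to\infty$ through multiples of $m$. Let $F=(-1)^q$, where $q$ is a uniformly random multilinear polynomial of degree at most $m$ over $\mathbf F_2$ in the input bits. With probability tending to $1$, every sequential machine of order at most $k$ and mean error $\varepsilon$ satisfies*

$$W\ge(1-2\varepsilon-o(1))\,(1-k/m)\,\log n,$$

*where $o(1)$ does not depend on the machine.*

*Proof.—* Split the bits into $m$ blocks of size $\ell=n/m$. For $b\in Q$, the inputs obtained by flipping one bit of $b$ in each block form a grid $\Gamma_b\cong\{1,\dots,\ell\}^m$. The values of $F$ on $\Gamma_b$ are independent uniform signs. Indeed, in coordinates centred at $b$, each grid point has a monomial of degree $m$ which vanishes at all the others.

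To a grid line in direction $j$, attach the input having the same flips in the other blocks and none in block $j$. It is adjacent to every point of the line.

Consider a ranked system of polynomials of degree at most $k$, with lists of length $R=\lfloor n/\log^2n\rfloor$ at the attached inputs. A grid point is now called *stable* if its winner is listed on at least $k+1$ of its $m$ lines.

We repeat the proof of 4.5 with all lines as anchors. There are $D=m\ell^{m-1}R$ slots. Join two slots if they hold the same state and their lines meet. Spanning trees show that there are $n^{O(D)}$ skeletons. Let $Y_\gamma$ be the set of points lying on at least $k+1$ lines of the class $\gamma$.

We claim that the polynomials of degree at most $k$, restricted to $Y_\gamma$, have dimension at most $|\gamma|$. The counting device is known from learning theory (see [Pa]).

Choose $B\subset Y_\gamma$, of cardinal equal to this dimension, on which the polynomials realize every function. Then $\mathbf R^B$ has a basis of functions each involving at most $k$ grid coordinates. Those not involving coordinate $j$ are constant along direction $j$, so their number is at most the number of lines of that direction meeting $B$. Summing over $j$, at least $(m-k)|B|$ lines meet $B$. At most $(m-k-1)|B|$ of them are outside $\gamma$. Hence $|B|\le|\gamma|$.

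The total dimension is thus at most $D$, and there are at most $\ell^m(mR)^2$ comparisons. As in Step 4, the responses at the stable points agree with one of

$$n^{O(D)}=\exp\big(O(\ell^m/\log n)\big)$$

maps on $\Gamma_b$. Since $m\ge2$, Hoeffding's inequality allows a union bound over these maps and the $2^n$ choices of $b$. With probability tending to $1$, all their correlations with $F$ are at most $(\log n)^{-1/3}$.

Now average over $b$. A random grid point, together with the input attached to a random line through it, is a uniform pair $(d,d^i)$. As in (4.10), the expected unstable fraction satisfies $2u\ge1-2\varepsilon-o(1)$. As in (4.11), $W/2+\log2\ge u(1-k/m)\log R$. ∎

Some randomness of $F$ matters here, because symmetric functions need only bounded work. Take $h\in\{0,\dots,n\}$ and $U/T=\beta(h^2-2h|d|)$, where $|d|$ counts the positive bits. For a large constant $\beta$, we have $h=|d|$ with high probability, and $W\le4\beta$.

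The coupling of this machine is large. For parity, an unbounded coupling is unavoidable when $k=o(n)$.

**5.2. THEOREM.—** *Suppose that a sequential machine of order $k\ge1$ and coupling $E$ computes $F(d)=d_1\cdots d_n$ with error at most $\varepsilon$ at every input. Then*

$$k\,(e^E-1)\ \ge\ (1-2\varepsilon)\,n.$$

*For fixed $\varepsilon\in(0,1/2)$, the resulting bound $E\ge\log(n/k)-O(1)$ is sharp up to an additive constant.*

*Proof.—* The case $E=0$ is immediate. Unclamp the data units, giving $(d,h)$ the law proportional to $e^{-U/T}$. Then $\mathbf E[rF]\ge1-2\varepsilon$.

We use the random-cluster representation [E.S.]. For each clique containing a data unit, let $o_C$ be the oscillation of $w_CJ_C/T$. Normalize its Boltzmann factor $\varphi_C$ so that $e^{-o_C}\le\varphi_C\le1$. Given $(d,h)$, declare these cliques *closed* independently, with probabilities $e^{-o_C}/\varphi_C$, and *open* otherwise.

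In the joint law, a closed clique contributes a constant factor. If a data unit belongs to no open clique, flipping it preserves the joint weight and reverses $rF$. Hence $1-2\varepsilon$ is at most the probability that the open cliques cover all data units.

This probability can only increase if the cliques are opened independently with probabilities $1-e^{-o_C}$. It increases again if we add singleton cliques so that $\sum_{C\ni i}o_C=E$ for every $i$.

Let $N$ then count the uncovered data units, and put $E_{ij}=\sum_{C\ni i,j}o_C$. We have $\mathbf EN=ne^{-E}$, $E_{ij}\le E$ and $\sum_jE_{ij}\le kE$. By convexity,

$$\mathrm{Var}\,N=e^{-2E}\sum_{i,j}\big(e^{E_{ij}}-1\big)\le e^{-2E}\,nk\,(e^E-1).$$

Chebyshev's inequality gives $\mathbf P(N=0)\le k(e^E-1)/n$.

For sharpness, split the inputs into $\lceil n/k\rceil$ blocks of size at most $k$. Couple one hidden spin to the parity of each block, with weight $-ET/2$. Tie the response to the product of these spins by a large weight. Its correlation with $F$ approaches $(\tanh\frac E2)^{\lceil n/k\rceil}$ at every input. ∎

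## 6. SPEED OF STABILIZATION IN THE REVERSIBLE CASE

The *sensitivity* $s(F)$ is the maximum over $d$ of the number of indices $i$ with $F(d^i)\ne F(d)$. It equals $n$ for the disjunction of $n$ bits, and is at least $n/2$ for their majority.

**6.1. THEOREM.—** *Consider a sequential machine of coupling $E$ in which every neuron has at most $\Delta$ neighbours. Fix an updating schedule which visits each free neuron at most $t$ times. Suppose that, for every input and every initial configuration, the final response equals $F(d)$ with probability at least $2/3$. Then*

$$t\ \ge\ \frac{s(F)}{9\,\Delta^2e^{2E}}.$$

*Proof.—* Take an input $d$ whose set $I$ of sensitive indices has cardinal $s=s(F)$, and assume $F(d)=1$. For $i\in I$, put $g_i=G^{d^i}/G^d$. This function depends only on the neighbours of $i$. Under $G^d$ it has mean $1$, and it is bounded by $e^{2E}$, so $\|g_i\|_2\le e^E$. Put $g=\sum_{i\in I}g_i$.

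Run the schedule with input $d$, starting from $G^d$, and call the configurations $X^0,\dots,X^N$. Apply the hypothesis to the initial law $G^{d^i}$, first with input $d$ and then with input $d^i$. It gives

$$\mathbf E[g_i(X^0)\,r(X^N)]\ge\tfrac13,\qquad\mathbf E[g_i(X^N)\,r(X^N)]\le-\tfrac13.$$

Consequently

$$\tfrac23\,s\le\|g(X^N)-g(X^0)\|_2. \tag{6.2}$$

We bound the right side by forward and backward martingales, as in [L.Z.]. Let $\bar g_j$ be the conditional mean of $g$ given all neurons except the one updated at step $j$. Since $\bar g_j(X^j)=\bar g_j(X^{j-1})$,

$$g(X^j)-g(X^{j-1})=(g-\bar g_j)(X^j)-(g-\bar g_j)(X^{j-1}).$$

The first term has mean zero given $X^0,\dots,X^{j-1}$. The second has mean zero given $X^j,\dots,X^N$. Each of the two families is therefore orthogonal, and

$$\|g(X^N)-g(X^0)\|_2^2\le4\sum_j\|g-\bar g_j\|_2^2.$$

If the updated neuron $v$ has $n_v$ neighbours in $I$, then $\|g-\bar g_j\|_2\le n_ve^E$. Moreover $\sum_vn_v^2\le\Delta^2s$. So the right side is at most $4t\Delta^2s\,e^{2E}$, and (6.2) concludes the proof. ∎

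## 7. THE SYNCHRONOUS CASE WITH TRIPLE INTERACTIONS

In this section all states, including inputs and response, are written $0$ or $1$. Each potential $J_C$ is the product of the states in $C$.

**7.1. THEOREM.—** *For every $\varepsilon>0$ there is a constant $c$ with the following property. Let $T>0$, and let $F$ be computed by a circuit of binary NAND gates of depth $H\ge1$. There is a synchronous machine at temperature $T$ such that:*

- *it has at most $2^{cH}$ free neurons, all binary;*
- *its cliques have cardinal at most $3$;*
- *each neuron, data units included, has at most $c$ neighbours, and $|w_C|\le cT$;*
- *for every input, every initial configuration and every time $t\ge cH$, the response equals $F(d)$ with probability at least $1-\varepsilon$.*

*Proof.—* We first build gates which do not react on their inputs. We then use them to read each data unit at many different times.

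*Step 1: the energy.* Consider an acyclic network of threshold gates, with bounded fan-in, fan-out and coefficients. Gate $v$ is meant to perform

$$X_v(t+1)=\mathbf 1\big[f_v(X(t))>0\big],\qquad f_v=\theta_v+\sum_ua_{vu}X_u. \tag{7.2}$$

For a data unit $i$, put $X_i=d_i$. We use only three forms:

$$3(2X-1),\qquad 3(3-2X-2X'),\qquad 3\Big(2\sum_{j=1}^bX_j-b\Big),$$

where $b$ is a fixed odd integer. They give copy, NAND and majority. On integer arguments, $|f_v|\ge3$.

Represent $v$ by seven neurons $c_1,c_2,c_3,z^0,z^1,y^0,y^1$. Put $\sigma=c_1+c_2+c_3$ and $X_v=y^0+y^1$. The gate contributes the energy

$$\tfrac12K_3(\sigma-1)(\sigma-2)-K_2\,z^1(2\sigma-5)-K_2\,z^0(1-2\sigma)-\sum_{e=0,1}y^e\big[z^e(f_v+K_1)-K_1\big]. \tag{7.3}$$

The response neuron $x$ contributes $-x(2X_{\rm out}-1)$, where "out" is the output gate. The total energy is a polynomial of degree $3$.

The *field* of a neuron is the energy at state $0$ minus the energy at state $1$. The field of $y^e_v$ is

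$$z^e_v(f_v+K_1)-K_1+\sum_{w\text{ reading }v}a_{wv}\big(z^0_wy^0_w+z^1_wy^1_w\big)+2x\,\mathbf 1[v={\rm out}]. \tag{7.4}$$

Choose $K_1$ to exceed by $1$ the largest possible modulus of the sum of the last two terms. Then take $K_2=1+\max|f_v+K_1|$ and $K_3=2K_2+1$. These constants are bounded independently of the network.

*Step 2: each gate starts its own clock.* We work at a temperature $T_0$ to be chosen below. Multiplying the energy by $T/T_0$ then gives temperature $T$.

At step $t$, from time $t$ to time $t+1$, a neuron with field $\phi$ draws an independent uniform variable $\zeta$. It becomes $1$ if $\zeta<(1+e^{-\phi/T_0})^{-1}$. Put $\eta=(1+e^{1/T_0})^{-1}$, and call $\zeta$ *regular* if $\eta<\zeta<1-\eta$.

With a regular variable, the neuron follows the sign of any field of modulus at least $1$. With zero field, it takes the value of its *coin* $\mathbf 1[\zeta<1/2]$. As long as the variables of a gate are regular, the following rules hold whatever the other gates do.

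- (i) $z^1(t+1)=\mathbf 1[\sigma(t)=3]$ and $z^0(t+1)=\mathbf 1[\sigma(t)=0]$.
- (ii) If $z^e(t)=0$, then $y^e(t+1)=0$.
- (iii) If the two other clock neurons agree, $c_i$ takes the opposite value. If they disagree and $z^0=z^1=0$, it takes its coin.

By (iii), once $\sigma\in\{0,3\}$, it alternates between $0$ and $3$.

Call a gate *sound at step $t$* if its variables are regular at steps $t-L,\dots,t$, and if for some $j\in[t-L+1,t-4]$ its clock coins are $111$ at step $j$ and $000$ at step $j+1$. This event depends only on the variables of the gate. It fails with probability at most

$$p=14(L+1)\eta+(63/64)^{\lfloor(L-3)/2\rfloor}.$$

We can make $p$ arbitrarily small by choosing $L$ and then $T_0$.

For a sound gate, $\sigma(j+2)\in\{0,3\}$. Suppose otherwise. Then $\sigma\in\{1,2\}$ at all times $j-1,\dots,j+2$, so both neurons $z$ vanish at times $j$ and $j+1$. If $\sigma(j)=1$, the coins give $\sigma(j+1)=3$. If $\sigma(j)=2$, they give $\sigma(j+1)=2$ and $\sigma(j+2)=0$. Both cases are contradictory.

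By (i), exactly one $z^e$ equals $1$ at time $t$, and it was $0$ at time $t-1$. By (ii),

$$z^0y^0=z^1y^1=0\qquad\text{at time }t. \tag{7.5}$$

So a sound gate contributes nothing to the sum in (7.4). If $v$ and all its readers are sound at step $t$, then (7.2) holds. Otherwise we call $v$ *faulty* at that step.

At a given step, each fault has probability $O(p)$ and shares variables with a bounded number of other faults. That bound does not depend on $L$. Any set of gates therefore contains a fixed proportion whose faults are independent. By a union bound over subsets, for any $\delta>0$ we can take $p$ so small that, for every set of $m$ gates and every step $t\ge L$,

$$\mathbf P(\text{more than }m/64\text{ of them are faulty})\le\delta^m. \tag{7.6}$$

*Step 3: bundles.* As in [N], [P], a bit is carried by a *bundle* of gates. The bundle is *right* if at most $1/32$ of its values differ from the bit.

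For a suitable odd constant $b$ and every $m$, there is a $b$-regular bipartite multigraph on $m+m$ vertices whose second singular value is at most $b/32$ (see [H.L.W.]). Place a majority gate at each output vertex. Suppose that at most $m/8$ inputs are wrong. By Chebyshev's inequality, at most $m/128$ outputs receive $b/4$ or more wrong values. Every other output is right unless it is faulty, even if some wrong values equal $2$.

A *stage* consists of an elementary layer followed by this majority layer. The elementary layer performs one of four operations:

- copying a bundle;
- taking the NAND of two bundles, wire by wire;
- doubling a bundle, by copying each wire twice;
- halving a bundle, by copying its first half.

Suppose that the input bundles are right and that neither layer has more than $1/64$ of its gates faulty. The wrong fraction is then at most $\frac1{16}+\frac1{64}\le\frac18$ after the first layer, and at most $\frac1{128}+\frac1{64}\le\frac1{32}$ after the second. So a stage with output size $m$ works outside an event of probability at most $2\delta^m$.

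*Step 4: repeated readings.* Let $m$ be a power of $2$ with $H\le m<2H$. Regard a data unit as a bundle of size $1$, and attach to it a chain of $mL$ doubling stages. For each $j\le m$, attach to the $jL$-th of these a chain of $jL$ halving stages. Call its last gate *tap $j$*.

At any time $t\ge4mL+L$, tap $j$ equals the data bit outside an event of probability at most

$$4\sum_{l\ge0}\delta^{2^l}\le8\delta\qquad(\delta\le\tfrac12).$$

These $m$ events are independent. Indeed, all paths from the data unit to a gate $v$ of this structure have the same length $\lambda(v)$. The event for tap $j$ uses the variables of $v$ only during the $L+2$ steps ending at $t-4jL+\lambda(v)-1$, and these intervals are disjoint for different $j$. It also uses variables of the gates reading tap $j$. These gates differ for different $j$, since the taps will be read wire by wire.

The taps thus form a bundle of size $m$ which is right except with probability $2^m(8\delta)^{m/32}$.

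*Step 5: the circuit.* Unfold the circuit into a formula, and distribute each input that occurs in it through a binary tree of copies. This gives fan-out at most $2$, depth $O(H)$ and size $O(2^H)$. Replace each input by its bundle of taps, and each gate by a stage of size $m$. Reduce the output bundle to a single gate by halving stages.

Take a union bound over the stages, the input bundles and the $O(H)$ relevant times. For $t\ge cH$, the response is wrong with probability at most

$$O(H2^H)\,\big[2\delta^m+2^m(8\delta)^{m/32}\big]+4\delta+2\eta.$$

Since $m\ge H$, this is at most $\varepsilon$ for small $\delta$ and $\eta$, uniformly in $H$. Degrees and weights are bounded, and there are $2^{O(LH)}$ free neurons. ∎

### 7.7. Optimality of the time

Suppose that a synchronous machine with binary neurons and degree at most $\Delta$ gives $F(d)$ at time $t\ge1$ with probability at least $2/3$, for every $d$. Fix its initial configuration. For fixed values of its random variables, the response is computed by a circuit of depth $O_\Delta(t)$ on a fixed set of $N\le(\Delta+1)^t$ inputs.

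For some choice of these variables, the majority of $O(N)$ independent copies is right on all $2^N$ patterns. Majority has logarithmic depth, so $F$ has depth $O_\Delta(t)$. The time in 7.1 is therefore optimal up to a constant factor, for every $F$, when $H$ is its least depth.

## 8. CHOICE OF THE TEMPERATURE

Suppose that the hardware imposes

$$\sum_{C\ni i}|w_C|\,(\max J_C-\min J_C)\le B$$

at every data unit. Fix $\varepsilon\in(0,1/2)$. By (2.5) and Theorem 3.2, for almost every $F$, a sequential machine of order $k=o(n)$ can reach mean error $\varepsilon$ only if

$$T\ \le\ \frac{(2+o(1))\,B}{(1-2\varepsilon)\,\log(n/k)}. \tag{8.1}$$

For a pairwise synchronous machine the same holds with $2B$ in place of $B$. No choice of hidden units or of learning rule avoids this cooling.

Synchronous machines with triple interactions admit one temperature, depending only on $B$ and $\varepsilon$, for all $n$ and all $F$. With bounded degrees and weights, they compute disjunction, majority and parity in $O(\log n)$ steps. Under the same constraints, reversible machines need $\Omega(n)$ sweeps for the first two. For large $n$, they cannot compute the third with error at most $1/3$ on every input, however long they run.

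These results concern what the machines can represent and how fast they stabilize. They do not assert that the rules of [A] find the weights of §7. Nor do they bound the total heat released by the synchronous machine, which stays out of thermal equilibrium. We do not know an explicit classifier whose switching work must be of order $\log n$.
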